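# FLOW–CUT GAPS FOR SIMPLE PATHS IN EXTENDED NETWORKS WITH GROUPED TURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*In an extended network, whether a path may pass a node depends on the edges by which it enters and leaves. Tran Quoc Chien and Ho Van Hung bound the maximal flow in such networks by a fractional dual solution. We ask how much is lost if the bound must come from a cut. We consider one source–target pair, simple paths and no binding cost limit. The networks are undirected, the edges at each node are divided into groups, and a path must change group at every node it passes. If $N$ nodes and edges have finite capacity, we prove that the minimal cut is at most $N^{\log_2 3-1}\le N^{0.585}$ times the maximal flow. We construct networks of maximum degree three, with $O(N)$ nodes, in which the ratio is at least $N^{1/3}$. Planar examples have flow at most $1+\varepsilon$ and an arbitrarily large minimal cut. Finally, the minimal cut is NP-hard to approximate within any constant factor, and so is the matching preclusion number of a graph.*

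## KEYWORDS

*Graph, Extended Network, Forbidden Turns, Flow–Cut Gap, Alternating Path, Linear Programming.*

## 1. INTRODUCTION

Transport networks restrict the turns that traffic can make. A train that enters a railway switch on one branch, for example, cannot leave on the other branch. Paper [1] models such restrictions by extended networks, writes the maximal flow problem as a linear program over paths, and applies the method of [2]. Its dual solution assigns lengths to nodes and edges, and its last step cancels opposite flows on two-way edges. In an ordinary network with one source–target pair and no cost limit, the lengths can be replaced by a cut, the flow can be made integral if the capacities are, and cancellation is harmless. We show that each of these operations can lose a polynomial factor in an extended network.

For arbitrary forbidden turns, deciding whether an admissible simple path exists is NP-complete [3]. We therefore study *grouped turns*, for which shortest paths can be found by matching algorithms [3, 4, 5], so that the method of [2] runs in polynomial time. This class covers railway switches, bidirected graphs and properly edge-coloured paths.

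Paper [6] constructs bidirected graphs with no two disjoint paths and no small cut. Paper [7] restores a Menger theorem by also packing paths that return to their own side. Both concern integral packings. For fractional packings, paper [8] implies a flow–cut gap of at most 2 in the related case of odd paths with edge capacities. The largest earlier gap that we know for grouped turns tends to 2. It comes from directed networks with two pairs [9], by sending the second commodity backwards. The polynomial gaps of [10] for directed networks need many pairs. Finding a minimal cut for grouped turns is NP-hard [11], as is computing the matching preclusion number [12]. We know of no earlier proof that either is NP-hard to approximate within every constant.

Sections 2 and 3 define the model and the problems. Section 4 constructs the examples, including a gap of $N^{1/3}$ with a single pair. Section 5 gives a rounding algorithm that bounds the gap by $N^{\log_2 3-1}$, whereas arbitrary turn rules allow a gap linear in $N$. Section 6 proves the hardness results.

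## 2. EXTENDED NETWORKS WITH GROUPED TURNS

Let $G=(V,E)$ be an undirected graph without loops, with $n$ nodes, a source $s$ and a target $t\ne s$. The following data are given.

*Capacity function* $c:V\cup E\to(0,\infty]$. A node or edge of finite capacity is a *bottleneck*, and $N$ is the number of bottlenecks.

*Groups.* At each node the incident edges are partitioned into groups. A turn is forbidden exactly when its two edges lie in the same group. An *admissible path* is a simple $s$–$t$ path with no forbidden turn.

A *switch network* is the following special case. The graph has a distinguished perfect matching, whose edges are called *links*. The two ends of a link are *mates*, and the other edges are *connectors*. At each node the link forms one group and the connectors form another. The nodes $s,t$ have degree one, and only links can be bottlenecks. Thus an admissible path alternates between links and connectors, and it begins and ends with links.

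A *unit network* is a switch network whose bottlenecks all have capacity 1. We call them *unit links*.

◇ *Note.* The program in [1] charges a path once to each node it passes, so we take paths to be simple. Our examples depend on this requirement.

## 3. FLOW AND CUT PROBLEMS

A *flow* assigns a value $x(P)\ge0$ to each admissible path $P$ so that

$$\sum_{P\ni z}x(P)\le c(z)\qquad\text{for every bottleneck } z .$$

Let $fv$ be the maximum of $\sum_P x(P)$. We assume $0<fv<\infty$. By linear programming duality, there are lengths $\ell(z)\ge0$ on the bottlenecks such that

$$\sum_{z\in P}\ell(z)\ge1\ \text{ for every admissible } P,\qquad \sum_z c(z)\ell(z)=fv. \tag{1}$$

All other nodes and edges have length 0.

A *cut* is a set of nodes and edges that meets every admissible path. Let $\tau$ be the least capacity of a cut. Then $fv\le\tau$, and $\tau/fv$ is the *flow–cut gap*.

This is problem $(P)$ of [1] with one commodity, one pair and a cost limit too large to bind. Infinite capacities can be replaced by the sum of the finite ones without changing $fv$ or $\tau$.

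◇ *Note.* For arbitrary turn rules the worst gap has order $N$. The bottlenecks with $\ell(z)\ge1/N$ form a cut, so $\tau\le N\cdot fv$. Conversely, take uncapacitated nodes $s=h_0,\dots,h_k=t$, nodes $v_1,\dots,v_{2k}$ of capacity 1, and all uncapacitated arcs $h_{j-1}\to v_i\to h_j$. At $v_i$, let a path coming from $h_{j-1}$ continue only to $h_j$. The admissible paths use exactly the $k$-subsets of the $v_i$. Hence $N=2k$, $fv\le2$ and $\tau=k+1$.

The next lemma is a version of the standard reduction to matchings [3].

• **Lemma 3.1.** For every network with grouped turns there is a switch network with the same $N$, $fv$ and $\tau$.

*Proof.* For each node $v$, take a link $v'v''$ of capacity $c(v)$. For each group $\gamma$ at $v$, take a link $p_\gamma q_\gamma$ of infinite capacity and connectors $p_\gamma v'$, $p_\gamma v''$. For each edge $e=uv$, take a link $e_ue_v$ of capacity $c(e)$. Join $e_v$ to $q_\gamma$, where $\gamma$ is the group of $e$ at $v$, and do the same at $u$. Add a new source and a new target, each with a link of infinite capacity, and join their mates to $s'$ and $t''$ respectively.

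Between its first and last links, an admissible path meets links in the repeating order node, group, edge, group, node. It repeats no link, so it describes a simple $s$–$t$ path that changes group at every inner node. Every such path arises in this way, and corresponding paths have the same bottlenecks. ∎

## 4. NETWORKS WITH A LARGE FLOW–CUT GAP

For a unit network, let $L$ be the least number of unit links on an admissible path. Adding the capacity constraints gives

$$fv\le N/L. \tag{2}$$

We amplify small examples by substitution, an idea that goes back to [13]. Given unit networks $D$ and $F$, form $D[F]$ by replacing each unit link $uv$ of $D$ with a copy of $F$ whose source and target are identified with $u$ and $v$. Put $D^1=D$ and $D^{h+1}=D[D^h]$. Substitution preserves node degrees, and

$$n(D[F])=n(D)+N(D)\,(n(F)-2). \tag{3}$$

• **Lemma 4.1.** Each of $N$, $L$ and $\tau$ is multiplicative under substitution. If any $q$ admissible paths share a unit link in $D$, and likewise in $F$, then the same holds in $D[F]$.

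*Proof.* A simple path that enters a copy of $F$ at one terminal must leave at the other. So the admissible paths of $D[F]$ are exactly those obtained from admissible paths of $D$ by replacing each unit link with an admissible path of its copy, possibly reversed. The claims about $N$ and $L$ follow.

A set of unit links is a cut of $D[F]$ exactly when the copies that it cuts correspond to a cut of $D$. This gives the claim about $\tau$. Finally, any $q$ paths pass through a common copy, and inside it they share a unit link. ∎

• **Theorem 4.2.** For every $h\ge1$ there is a unit network of maximum degree three with $N=8^h$, $n=8N-6$ and

$$\tau/fv\ \ge\ N^{1/3}\ >\ \tfrac12 n^{1/3}.$$

*Proof.* We first build graphs $H_j$ with $2^j$ unit links and *ports* $g,x,y$ of degree one. The graph $H_0$ is one unit link, with ends $g$ and $x=y$.

To build $H_{j+1}$, take two copies $B,C$ of $H_j$ and three new links $gg'$, $xx'$, $yy'$ of infinite capacity. Add the connectors

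$$g'g_B,\ \ g'g_C,\qquad y'g_B,\ \ y'g_C,\qquad x'x_B,\ \ x'x_C,\qquad y_Bx_C,\ \ x_By_C .$$

For $j=0$ the last two are the same edge. All degrees are at most three.

A *crossing* is a simple alternating path between two distinct ports. We claim:

1. Every crossing of $H_j$ contains a unit link, and every $g$–$y$ crossing contains at least $j+1$.
2. At least $2^j$ unit links are needed to meet all $g$–$x$ crossings, and at least $2^{j-1}$ to meet all $g$–$y$ crossings.

Both claims hold for $j=0$. Suppose they hold for $j$.

A crossing of $H_{j+1}$ visits at least one copy, since $g',x',y'$ are pairwise non-adjacent. Each visit is a crossing of that copy and uses two of its at most three ports. Hence no copy is visited twice.

A $g$–$y$ crossing avoids $x'$, whose link leads only to $x$. It enters a copy at its $g$-port and must reach $y'$ from the $g$-port of the other copy. It passes between the copies along $y_Bx_C$ or $x_By_C$. Therefore it combines a $g$–$y$ crossing of one copy with a $g$–$x$ crossing of the other, and every such combination occurs. This proves claim 1 for $j+1$.

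The $g$–$x$ crossings of either copy extend to $g$–$x$ crossings of $H_{j+1}$, so meeting all of these takes $2\cdot2^j$ unit links. Now let a set $X$ of unit links meet all $g$–$y$ crossings. If $X$ meets all $g$–$x$ crossings of one copy, then $|X|\ge2^j$. Otherwise it meets all $g$–$y$ crossings of both copies, and $|X|\ge2\cdot2^{j-1}$. This proves claim 2 for $j+1$.

Let $D=H_3$, with $s=g$ and $t=y$. It has 58 nodes, $N=8$, $L\ge4$ and $\tau\ge4$. By Lemma 4.1 and (2), the network $D^h$ has $N=8^h$, $\tau\ge4^h$ and $fv\le2^h$. By (3), it has $8^{h+1}-6$ nodes. ∎

The second family is planar, and its flow can stay close to that of a single path.

• **Theorem 4.3.** For all $k\ge3$ and $h\ge1$ there is a planar unit network, with degrees at most five and $n<4k^h$, in which

$$\tau=2^h,\qquad fv=\Big(\frac{k}{k-1}\Big)^h,$$

and any $k-1$ admissible paths share a unit link.

*Proof.* Let $Z$ have unit links $a_ib_i$ for $i=1,\dots,k$, and links $sb_0$, $b_{k+1}t$ of infinite capacity. Its connectors are the sides of the triangles $b_{i-1}a_ib_{i+1}$, $i=1,\dots,k$. Call $b_{i-1}b_{i+1}$ a *jump*.

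Draw $b_i$ at $(i,(-1)^i)$ and $a_i$ at $(i,-(-1)^i)$, with the jumps as arcs outside the resulting ladder. This is a planar drawing with $s,t$ on the outer face. Hence $Z^h$ is planar. Its degrees are at most five, and (3) gives $n(Z^h)\le4k^h-2$ by induction.

Follow an admissible path of $Z$. Until its first jump, it leaves each link at a $b$-node. After that jump, it enters each link at a $b$-node and leaves at an $a$-node or at $t$, so it cannot jump again. Every other connector changes the index by one. The path therefore misses at most one unit link. For each $i$, the path

$$s,\ b_0,\ a_1,b_1,\ \dots,\ a_{i-1},b_{i-1},\ b_{i+1},a_{i+1},\ \dots,\ b_k,a_k,\ b_{k+1},\ t \tag{4}$$

misses exactly the $i$-th unit link. (For $i=k$ it ends with $b_{k-1},b_{k+1},t$.)

So $Z$ has $L=k-1$ and $\tau=2$, and any $k-1$ of its admissible paths share a unit link. Lemma 4.1 and (2) give all the assertions for $Z^h$ except the lower bound on $fv$.

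For that bound, choose one of the paths (4) uniformly at random, and repeat the choice independently in every substituted copy. Each unit link of $Z^h$ is used with probability $((k-1)/k)^h$. Scaling this distribution gives the required flow. ∎

• **Corollary 4.4.** Among planar unit networks with degrees at most five:

(a) For every $\varepsilon>0$ there are networks with $fv\le1+\varepsilon$ and $\tau$ arbitrarily large.

(b) For every integer $q\ge1$ there are arbitrarily large networks with $fv\ge(n/4)^{1/((q+2)\ln(q+2))}$ in which every flow whose nonzero path values are at least $1/q$ has value at most 1.

(c) There are arbitrarily large networks with $fv\ge(n/4)^{0.36}$ in which every flow that uses each edge in only one direction has value at most 1.

*Proof.* (a) In Theorem 4.3, fix $h$ and let $k$ grow.

(b) Take $k=q+2$. Then $\ln fv\ge h/k\ge\ln(n/4)/(k\ln k)$. Any $q+1$ paths of the flow would overload a common unit link. So the flow uses at most $q$ paths, and these also share a unit link.

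(c) Take $k=3$, and note that $\log_3(3/2)>0.36$. Keep the edges used by the flow, directed as it uses them. At each remaining inner node, either the link enters and all connectors leave, or the reverse. So every simple directed $s$–$t$ path is admissible. If the value exceeded 1, the ordinary integral flow theorem would give two such paths with no common unit link, contrary to Theorem 4.3. ∎

◇ *Note.* Part (c) shows that the final cancellation step of [1] cannot preserve both admissibility and near-optimality.

◇ *Note.* In $Z^h$, contract each link of infinite capacity to a node with two groups, and replace each connector by $2^h$ parallel edges. Give every edge capacity 1 and leave the nodes uncapacitated. The result is a bidirected graph with the same $fv$ and $\tau$, in which any $k-1$ admissible paths share an edge. Theorem 3.3 of [6] gives large edge cuts when any *two* paths share an edge. Our examples show that the edge form of Menger's theorem also fails with any bounded congestion, and fractionally.

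## 5. ROUNDING ALGORITHM

### • IDEAS

In an ordinary network, one cuts the edges at a random distance $\theta$ from the source. Here a path can also cross a blossom backwards. A blossom of height $T$, defined below, can be cut safely at the reflected level $\min(\theta,T-\theta)$, but this can double the cost at every depth of nesting. We show that one part of each blossom may keep the level $\theta$. Sparing the heaviest part gives the exponent $\log_2 3$.

Phase 1 is Edmonds' primal–dual search [4] (see also [5]), written in the form we need. The rounding is done in Phase 2. Put $\beta=\log_2 3$, and for a node set $W$ put

$$\mu(W)=\sum_e\big(c(e)\ell(e)\big)^{1/\beta},$$

where $e$ ranges over the bottlenecks with both ends in $W$.

### • ALGORITHM

◇ **INPUT:** A switch network and lengths $\ell$ satisfying (1).

◇ **OUTPUT:** A cut of capacity at most $N^{\beta-1}fv$.

◇ **PROCEDURE**

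**Phase 1.** Add a node $o$, without a link, and a connector $os$. We increase a parameter $T$ from 0 while maintaining node values $\pi$ and node sets called *clusters*.

A one-node cluster has that node as its *root* and has *height* 0. Larger clusters are formed by *merging* clusters $K_0,\dots,K_p$ with roots $r_0,\dots,r_p$. For $i\ge1$, let $e_i=u_ir_i$ be the link at $r_i$, and put $d_i=\pi(r_i)-\ell(e_i)$. The merged cluster is the union of the *parts*

$$W_0=K_0,\qquad W_i=K_i\cup\{u_i\}\quad(i\ge1).$$

Its root is $r_0$, and its height is the current value of $T$.

The maximal clusters form a rooted tree, and their nodes are *outer*. The mate $u$ of the root of each maximal cluster not containing $o$ is *inner*. It has a *parent connector* $xu$, with $x$ in the parent cluster. All remaining nodes are *unvisited*.

Initially $\{o\}$ is the only cluster, $\pi(o)=0$, and both ends of each link $e$ have value $\ell(e)/2$. As $T$ grows, $\pi$ stays constant on outer nodes, grows at rate 1 on inner nodes, and grows at rate $1/2$ on unvisited nodes. Whenever a connector $xy$ with $x$ outer satisfies $\pi(x)+\pi(y)=T$, apply one of these steps if possible.

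- *Grow.* If $y$ is unvisited, make it inner, with parent connector $xy$. Its mate becomes a one-node cluster.
- *Shrink.* If $y$ lies in another maximal cluster, merge all clusters on the tree path between the two, taking their nearest common ancestor as $K_0$. The new cluster inherits their other children.

Each step reduces the number of unvisited nodes plus maximal clusters, so there is a last step. After it, increase $T$ until $T\ge\max_e\ell(e)$ and $\pi\ge1$ on all nodes that are not outer. Make one end of each unvisited link a one-node cluster. Merge all maximal clusters, taking the one that contains $o$ as $K_0$. This gives a cluster $K^*=V\cup\{o\}$ with root $o$. The values $\pi$ are now fixed.

**Phase 2.** Let $K$ be a cluster with root $r$ and height $T$, and let $\theta>\pi(r)$. Put

$$\varphi=\min(\theta,T-\theta),\qquad\psi=\max(\theta,T-\theta).$$

We define a set of links $X(K,\theta)$ recursively. We omit the finitely many $\theta$ for which one of the strict inequalities tested in the recursion is an equality.

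If $\theta>T-\pi(r)$, put $X(K,\theta)=\emptyset$. This covers all one-node clusters.

Otherwise $\varphi>\pi(r)$. Fix a part $W_j$ with the largest $\mu(W_j)$, independently of $\theta$. Put $\theta_j=\theta$, and $\theta_i=\varphi$ for $i\ne j$. Then $X(K,\theta)$ is the union of the following contributions.

- *Case 1:* $i\ge1$ and $\theta_i<d_i$. The part $W_i$ contributes nothing.
- *Case 2:* $i\ge1$ and $d_i<\theta_i<\pi(r_i)$. It contributes $e_i$, which has positive length and so is a bottleneck.
- *Case 3:* $\theta_i>\pi(r_i)$. It contributes $X(K_i,\theta_i)$. The part $W_0$ is always in this case.

Output the cheapest of the sets $X(K^*,\theta)$ with $0<\theta<1$.

### • PROOF OF ALGORITHM

A *route* is a simple alternating path that either has no edges, or starts with a connector and ends with a link. By (1), every route from $o$ to $t$ has length at least 1.

• **Lemma 5.1.** We have $\pi(t)\ge1$. Every merged cluster $K$, with root $r$ and height $T$, satisfies

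$$\pi(x)+\pi(y)\ge T\quad\text{for every edge $xy$ between different parts,} \tag{5}$$

$$\pi(r)\le d_i\le\pi(x)\le T-d_i\quad\text{for } x\in W_i,\ i\ge1, \tag{6}$$

$$\pi(r)\le\pi(x)\le T-\pi(r)\quad\text{for } x\in K\setminus\{r\}. \tag{7}$$

*Proof.* Before the final merge, Phase 1 maintains four invariants.

- (I1) Every link $uv$ not inside a cluster has $\pi(u)+\pi(v)=T+\ell(uv)$. Its ends have equal values if they are unvisited, and $\pi(u)\ge\pi(v)$ if $u$ is inner.
- (I2) Every connector $xy$ not inside a cluster has $\pi(x)+\pi(y)\ge T$.
- (I3) If $xu$ is a parent connector and $v$ is the mate of $u$, then $\pi(v)=\pi(x)+\ell(uv)$.
- (I4) A cluster with root $r$ contains, for each of its nodes $z$, a route from $r$ to $z$ of length $\pi(z)-\pi(r)$.

The growth rates preserve (I1). The slack in (I2) decreases only when one end is outer and the other is outer or unvisited, and a step is made when that slack is zero. Invariant (I3) follows from (I1) at the Grow step.

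For (I4), consider a Shrink step at $xy$. By (I3) and (I4), routes can be concatenated down the tree, with length equal to the difference of the values at their ends. This deals with the nodes that were already outer. Suppose that $u_i$ lies on the branch leading to $x$. Take the route from $r$ to $y$, the connector $yx$, the reverse of the route from $r_i$ to $x$, and the link $r_iu_i$. The two routes are disjoint, so the result is a route. Its length is

$$\pi(y)-\pi(r)+\pi(x)-\pi(r_i)+\ell(e_i)=T-d_i-\pi(r)=\pi(u_i)-\pi(r).$$

The other branch is symmetric.

If $t$ is outer before the final merge, then $\pi(t)$ is the length of a route from $o$ to $t$, so $\pi(t)\ge1$. Otherwise $\pi(t)\ge1$ by the final choice of $T$.

By induction, the links pair off the nodes of $K\setminus\{r\}$, and each such link lies within one part. So edges between parts are connectors. Values never change inside a cluster, so (I2) gives (5).

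We prove (6) and (7) in the order in which clusters are formed. By (I3), $d_i$ is the value of a node of the parent cluster. Going down the tree and using (7) gives $d_i\ge\pi(r)$. For an unvisited link in the final merge, $d_i=(T-\ell(e_i))/2\ge0=\pi(o)$. By (I1),

$$d_i\le\pi(r_i)\le\pi(u_i)=T-d_i.$$

The other nodes of $W_i$ satisfy (6) by (7) for $K_i$, whose height is at most $T$. Finally, (7) for $K$ follows from (6) and from (7) for $K_0$. ∎

• **Lemma 5.2.** For $0<\theta<1$, the set $X(K^*,\theta)$ is a cut.

*Proof.* We build a barrier of the kind used in matching theory. We claim that the nodes of $K$ that are not ends of links in $X(K,\theta)$ can be divided into a set $A$ not containing $r$, some *ordinary* classes, and one possibly empty *special* class, with the properties below. The *bases* are $r$ and the mates of the nodes of $A$.

- (B1) Every base lies in a class, no class contains two bases, and no edge joins different classes.
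- (B2) We have $\pi<\varphi$ on ordinary classes and $\pi<\psi$ on the special class.
- (B3) If the special class contains a base, then $\theta=\psi$.

In particular, $\pi<\theta$ on every class that contains a base.

If $\theta>T-\pi(r)$, take $A=\emptyset$ and let $K$ be the special class. Since also $\theta>\pi(r)$, we have $\theta=\psi$, and (7) gives (B2).

Otherwise use induction. Let $T_i\le T$ be the height of $K_i$, and note that $\{\theta_i,T-\theta_i\}=\{\varphi,\psi\}$ for every $i$.

In Case 1, put $W_i$ into the special class. By (6), its values are at most $T-d_i<T-\theta_i\le\psi$.

In Case 2, put $K_i\setminus\{r_i\}$ into the special class. By (7), its values are at most $T-\pi(r_i)<T-\theta_i\le\psi$. Neither of these two cases contributes a base.

In Case 3, take the division of $K_i$ at level $\theta_i$. Put its set $A$ into the new $A$, together with $u_i$ if $i\ge1$. The bases in $K_i$ are then unchanged. Its ordinary classes stay ordinary, because $\min(\theta_i,T_i-\theta_i)\le\varphi$. If its special class contains a base and $\theta_i=\varphi$, then the values on that class are below $\varphi$, and we make it ordinary. Otherwise we put it into the new special class, which is allowed because $\max(\theta_i,T_i-\theta_i)\le\psi$.

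This gives (B2). The new special class can receive a base only from $W_j$, and only when $\theta=\psi$. So it contains at most one base, and (B3) holds. No edge within a part joins different classes. If an edge $xy$ between parts joined different classes, at least one of them would be ordinary. Then $\pi(x)+\pi(y)<\varphi+\psi=T$, contrary to (5). This proves the claim.

Apply the claim to $K^*$. We show, by induction on the number of links, that every route from $o$ avoiding $X(K^*,\theta)$ ends in a class that has a base on the route. This holds for the trivial route.

Extend such a route, ending at $x$, by a connector $xy$ and a link $yz\notin X(K^*,\theta)$. If $y\in A$, then $z$ is itself a base. Otherwise $y$ lies in the class of $x$. It is not the base of that class, since the route is simple. Hence $z\notin A$, and $z$ lies in the same class. This completes the induction.

Every such route therefore ends at a node with $\pi<\theta<1$. Since $\pi(t)\ge1$, none reaches $t$. ∎

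• **Lemma 5.3.** Every cluster $K$ with root $r$ satisfies

$$\int_{\pi(r)}^{\infty}c\big(X(K,\theta)\big)\,d\theta\ \le\ \mu(K)^\beta .$$

*Proof.* We use induction. For a one-node cluster both sides are zero.

Let $g_i(\lambda)$ be the capacity contributed by $W_i$ when its level is $\lambda$, with $g_0(\lambda)=0$ for $\lambda<\pi(r)$. Case 2 occupies an interval of length $\ell(e_i)$. So

$$\int g_i\ \le\ c(e_i)\ell(e_i)+\mu(K_i)^\beta\ \le\ \mu(W_i)^\beta,$$

where the first summand is absent if $i=0$ or $\ell(e_i)=0$.

The map $\theta\mapsto\min(\theta,T-\theta)$ has slope $\pm1$ and takes each value at most twice. Hence the integral in the lemma is at most

$$\mu(W_j)^\beta+2\sum_{i\ne j}\mu(W_i)^\beta. \tag{8}$$

For $a\ge b\ge0$ we have $a^\beta+2b^\beta\le(a+b)^\beta$. Indeed, $(a+b)^\beta-a^\beta$ is nondecreasing in $a$ and equals $2b^\beta$ at $a=b$. Starting from the heaviest part $W_j$ and adding the others one at a time, we find that (8) is at most $\big(\sum_i\mu(W_i)\big)^\beta=\mu(K)^\beta$. ∎

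• **Theorem 5.4.** Every undirected network with grouped turns, one source–target pair and $N$ bottlenecks satisfies

$$\tau\ \le\ N^{\log_2 3-1}\,fv .$$

*Proof.* By Lemma 3.1, it suffices to consider switch networks. Lemmas 5.2 and 5.3, Hölder's inequality and (1) give

$$\tau\le\int_0^1c\big(X(K^*,\theta)\big)\,d\theta\le\Big(\sum_e\big(c(e)\ell(e)\big)^{1/\beta}\Big)^{\beta}\le N^{\beta-1}\sum_e c(e)\ell(e)=N^{\beta-1}fv. \qquad ∎$$

## 6. COMPLEXITY OF THE MINIMAL CUT PROBLEM

The *matching preclusion number* of a graph is the least number of edges whose deletion leaves no perfect matching. We combine the vertex cover reduction of [11] with Lemma 4.1, in a self-improvement argument of the kind used in [14]. We use the theorem of [15] that it is NP-hard to estimate the minimum size $vc(Q)$ of a vertex cover of a graph $Q$ within a factor $1.36$.

• **Theorem 6.1.** Both $\tau$ for unit networks and the matching preclusion number are NP-hard to approximate within any constant factor. For fixed $\varepsilon\in(0,1)$, neither has a polynomial-time approximation within $2^{(\log n)^{1-\varepsilon}}$, unless every problem in NP can be solved in quasi-polynomial time.

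*Proof.* Let $Q$ have $m\ge3$ vertices and at least one edge. Build $D$ with links $ss'$, $t't$ of infinite capacity and a unit link $a_wb_w$ for each vertex $w$. Add connectors $s'a_w$, $t'a_w$ for all $w$, and $b_vb_w$ for all edges $vw$ of $Q$. The admissible paths are exactly

$$s,\ s',\ a_v,\ b_v,\ b_w,\ a_w,\ t',\ t\qquad(vw\in E(Q)).$$

Hence $F=D^h$ has $\tau(F)=vc(Q)^h$ and fewer than $4m^h$ nodes. Put $N=N(F)$.

We next turn $F$ into an instance of matching preclusion. Replace each unit link $uv$ by a path $u,u',v',v$ whose outer edges are links and whose middle edge is a *marked* connector. Delete $s$ and $t$, and call the result $F'$. Its links match all nodes except $s'$ and $t'$. By Berge's augmenting path theorem, deleting a set of marked edges destroys all perfect matchings of $F'$ exactly when the corresponding unit links form a cut of $F$.

Now replace each unmarked edge $xy$ of $F'$ by a clique on $2N+2$ new nodes, all joined to $x$ and $y$. Call the result $F''$. By parity, a perfect matching of $F''$ matches both or neither of $x,y$ into this clique. The clique has more than $N$ edge-disjoint perfect matchings, both with and without $x,y$. So both options survive any $N$ edge deletions.

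It follows that a set of at most $N$ edges destroys all perfect matchings of $F''$ exactly when its marked edges do so in $F'$. Since $\tau(F)\le N$, the matching preclusion number of $F''$ is $\tau(F)$.

Both instances have size $m^{O(h)}$. An estimate of either optimum within a factor $\rho$ gives an estimate of $vc(Q)$ within $\rho^{1/h}$. For constant $\rho$, choose a constant $h$ with $\rho^{1/h}<1.36$.

For $\rho=2^{(\log n)^{1-\varepsilon}}$, choose $h=\lceil(\log m)^{1/\varepsilon}\rceil$. The instances then have quasi-polynomial size, and

$$\log\rho^{1/h}=O\big((\log m)^{1-\varepsilon}h^{-\varepsilon}\big)=O\big((\log m)^{-\varepsilon}\big),$$

which tends to zero. ∎

## 7. CONCLUSIONS

For simple paths with grouped turns, the maximal flow can be approximated efficiently, but the fractional dual bound of [1] cannot be replaced by a cut without a polynomial loss, even for one source–target pair. Requiring path values of at least a fixed size, or one direction on each edge, also loses a polynomial factor.

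The worst flow–cut gap is $\Omega(N^{1/3})$ and at most $N^{\log_2 3-1}$. Grouped turns therefore lie strictly between ordinary networks, where the gap is 1, and arbitrary turn rules, where it has order $N$. We have not determined the exact exponent.
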